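# MINIMAL PENALTIES FOR CHANGE POINT SELECTION IN INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many change points are selected by $\ell_0$-penalized least squares in the model $Y=(\Phi f)(X)+\varepsilon$, where $f$ is piecewise parametric, $\Phi$ is ill posed of degree $\beta$, and each change point costs $c\,\sigma^2\log n/n$. The pieces may be nonlinear in their parameters, the errors are subgaussian, and the number of change points is not bounded in advance. For every $\beta>0$ with $\beta+1/2\notin\mathbb N$ we find the minimal constant $c$ for consistency. For step functions it is $1/\big((\beta+\frac12)\lceil\beta+\frac32\rceil\big)$. Small penalties produce $n^{\rho+o(1)}$ spurious change points, with an explicit exponent $\rho$. If the true function has kinks, there can be an intermediate range in which jumps are counted correctly and kinks are counted several times. The BIC is consistent for every $\beta>0$.

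**Key words and phrases:** Statistical inverse problems, change point analysis, minimal penalty, BIC, degree of ill-posedness, entropy bounds, Hammerstein integral equations.

## 1 Introduction

Suppose that a function $f_0$ on $[0,1]$ is observed through an integral operator,

$$y_i=(\Phi f_0)(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad (\Phi f)(x)=\int_0^1\varphi(x,y)f(y)\,dy. \tag{1.1}$$

The function is pieced together from members of an $r$-parameter family with compact parameter set, and its number $k_0$ of change points is unknown. Frick, Hohage, and Munk (2014), extending Boysen, Bruns, and Munk (2009), estimate $k_0$ by least squares with a penalty $\lambda_n$ per change point. They prove consistency when $\lambda_n\to0$ and $\lambda_nn^{1/(1+\epsilon)}\to\infty$, and they leave open whether the BIC order $\log n/n$ suffices.

Their condition is the same for every operator. We ask how the operator affects the penalty that is really needed, and what the estimator does with less.

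Let $\lambda_n\sim c\,\sigma^2\log n/n$, let $\Phi$ be ill posed of degree $\beta$, and suppose that $s=\beta+1/2$ is not an integer. If $f_0$ jumps at all its change points, we show that the threshold for consistency is

$$c_0=\max_{1\le j\le r}\ \frac{1}{(s+j-1)\,(1+\lceil s/j\rceil)}. \tag{1.2}$$

It depends on the operator only through $\beta$ and on the family only through $r$. It decreases in $\beta$, so ill-posedness protects against overfitting. Below $c_0$ the selected number of change points grows like a power of $n$, which we determine. Above $c_0$ the selected number stays bounded, and we determine it for all but finitely many $c$. It can exceed $k_0$ only if $f_0$ has a kink. This is the case in which the information matrix of Frick, Hohage, and Munk (2014, Proposition 3.3) is singular.

For direct observations, consistency of the Schwarz criterion goes back to Yao (1988). Zheng, Eckley, and Fearnhead (2022) show that $c>2$ suffices in Gaussian models with changes in mean, changes in slope, or exponentially decaying spikes. The notion of a minimal penalty is due to Birgé and Massart (2007). Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2023) find the minimal multiple of a multiscale penalty for changes in mean. Closest to our mechanism is the work of Shen, Han, and Han (2022). They find the number of knots at which the minimax risk for directly observed splines passes from order $\log\log n$ to order $\log n$. For integer $\beta$, the numbers $1+\lceil s/j\rceil$ in (1.2) are their transition points. For the general model (1.1) we know of no improvement on the condition of Frick, Hohage, and Munk, and of no lower bound.

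A routine union bound shows that some large $c$ is sufficient. The difficulty lies in the exact constant. Since $\Phi$ is nonlocal, the residual sum of squares does not split over segments, and $\Phi f$ is in general not a spline. We approximate $f-f_0$ by piecewise polynomials, with small *relative* error in a Sobolev norm of negative order, on a Whitney-type partition. The partition is refined only where sufficiently many change points cluster, so there are few such partitions. The approximation rests on the classical device of testing a function against a polynomial with the same sign changes; see Karlin and Studden (1966) and, for piecewise algebraic functions, Sarig and Yomdin (2008).

Section 2 contains the notation and assumptions, and Section 3 the results and examples. Section 4 gives designs and kernels that satisfy the assumptions. The proofs are in the supplement that follows the references.

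## 2 Definitions and assumptions

### 2.1 Notations

The design points lie in a compact interval $I$. We fix a probability measure $\mu$ on $I$ whose density is bounded away from zero and infinity. The norm of $L^2(\mu)$ is $\|\cdot\|$, the empirical norm is $\|F\|_n=(n^{-1}\sum_iF(x_i)^2)^{1/2}$, and the Euclidean norm is $|\cdot|$. Inner products are written $\langle\cdot,\cdot\rangle$. "With high probability" means with probability tending to one.

For $\beta>0$, let $H^\beta$ be the Sobolev–Slobodeckij space. For bounded $g$ on $[0,1]$ put

$$\|g\|_+=\sup\Big\{\int gu:\ \|u\|_{H^\beta(0,1)}\le1\Big\},\qquad \|g\|_-=\sup\Big\{\int gu:\ u\in C_c^\infty(0,1),\ \|u\|_{H^\beta(\mathbb R)}\le1\Big\}.$$

These two norms of order $-\beta$ differ in their treatment of the boundary, and $\|g\|_-\le\|g\|_+$.

### 2.2 Piecewise parametric functions

Let $\Psi\subset\mathbb R^r$ be convex and compact, and let $\mathcal F=\{\mathfrak f(\cdot,\vartheta):\vartheta\in\Psi\}$. For $k\ge0$, the set $\mathbf F_k$ consists of the functions

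$$f=\sum_{i=1}^{l+1}\mathfrak f(\cdot,\vartheta^i)\mathbf 1_{[\tau_{i-1},\tau_i)},\qquad 0=\tau_0<\dots<\tau_{l+1}=1,\quad \vartheta^i\ne\vartheta^{i+1},\quad l\le k.$$

We write $\mathcal J(f)=\{\tau_1,\dots,\tau_l\}$ and $\mathbf F_\infty=\bigcup_k\mathbf F_k$. The true function $f_0\in\mathbf F_\infty$ is fixed, and $k_0=\sharp\mathcal J(f_0)$.

### 2.3 Assumptions on the model

**Assumption A** (errors). The $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $E\exp(\varepsilon_1^2/a)<\infty$ for some $a>0$.

**Assumption B** (family). The function $\mathfrak f$ is $C^{r+1}$ in a neighborhood of $[0,1]\times\Psi$. For every $y\in[0,1]$, the jet map

$$\vartheta\mapsto\big(\partial_y^i\mathfrak f(y,\vartheta)\big)_{0\le i<r}$$

is injective on $\Psi$ and has an invertible derivative there. The parameters of $f_0$ are interior points of $\Psi$.

This is a pointwise version of the injectivity condition in Definition 2.1 of Frick, Hohage, and Munk (2014). It holds for polynomials of degree less than $r$, and for $\vartheta_1e^{\vartheta_2y}$ with $\vartheta_1>0$.

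Under Assumption B, each $\tau\in\mathcal J(f_0)$ has an *order* $\kappa(\tau)\in\{0,\dots,r-1\}$, the least $i$ for which $f_0^{(i)}$ jumps at $\tau$. Jumps have order zero and kinks have positive order.

### 2.4 Integral operator

**Assumption C** (regularity and design). The operator $\Phi$ is bounded from $L^2[0,1]$ to $L^2(\mu)$, and from $L^\infty[0,1]$ to $C^{0,\alpha}(I)$ for some $\alpha\in(0,1]$. The design is deterministic, and there is a constant $C$ such that, for all $n$, all $k$ and all $f,f'\in\mathbf F_k$,

$$\big|\,\|\Phi(f-f')\|_n-\|\Phi(f-f')\|\,\big|\le C\sqrt{(k+1)/n}. \tag{2.1}$$

By conditioning, the results extend to random designs that are independent of the errors and satisfy (2.1) with $C=O_P(1)$.

**Assumption D** (degree of ill-posedness $\beta>0$). There is a constant $C$ such that, for all bounded $g$,

$$C^{-1}\|g\|_-\le\|\Phi g\|\le C\|g\|_+ .$$

This is the usual Hilbert scale condition (Natterer (1984)), relaxed at the boundary.

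## 3 Estimate and asymptotic results

### 3.1 Finitely smoothing operators

**Estimate.** Let $\hat f\in\mathbf F_\infty$ satisfy

$$\|\Phi\hat f-Y\|_n^2+\lambda_n\sharp\mathcal J(\hat f)\le\inf_{f\in\mathbf F_\infty}\big\{\|\Phi f-Y\|_n^2+\lambda_n\sharp\mathcal J(f)\big\}+o_P(n^{-1}), \tag{3.1}$$

and put $\hat k=\sharp\mathcal J(\hat f)$. Throughout we assume that

$$\frac{n\lambda_n}{\sigma^2\log n}\xrightarrow{P}c\in(0,\infty).$$

In particular, $\sigma^2$ may be replaced by a consistent estimator.

**Asymptotic results.** For $j=1,\dots,r$ define

$$s=\beta+\tfrac12,\qquad a_j=\frac1{s+j-1},\qquad m_j=1+\lceil s/j\rceil,\qquad c_0=\max_j\frac{a_j}{m_j}.$$

For $\tau\in\mathcal J(f_0)$ and integers $\nu\ge0$, let

$$\Delta_\tau(\nu)=\max\big(\{0\}\cup\{a_j-a_{\kappa(\tau)+1}:\ 1\le j\le r,\ m_j\le\nu+1\}\big).$$

At a jump, $\Delta_\tau$ vanishes identically.

**Theorem 3.1.** *Suppose that Assumptions A–D hold and that $s$ is not an integer.*

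*(i) If $c<c_0$, then*

$$\frac{\log\hat k}{\log n}\xrightarrow{P}\rho:=\frac12\max_{1\le j\le r}(a_j-c\,m_j)>0.$$

*(ii) If $c>c_0$, then with high probability*

$$\hat k=k_0+\sum_{\tau\in\mathcal J(f_0)}\nu_\tau,$$

*where each $\nu_\tau$ maximizes $\Delta_\tau(\nu)-c\nu$ over the integers $\nu\ge0$.*

The maximizers are unique for all but finitely many $c$. The minimal penalty is therefore given by

$$c^*=\max\Big\{c_0,\ \max_{\tau\in\mathcal J(f_0)}\ \max_{1\le j\le r}\frac{a_j-a_{\kappa(\tau)+1}}{m_j-1}\Big\},$$

with $c^*=c_0$ if $k_0=0$.

**Corollary 3.2.** *Suppose that Assumptions A–D hold. If $c>c^*$, then $P(\hat k=k_0)\to1$. If $c<c^*$ and $s$ is not an integer, then $P(\hat k>k_0)\to1$.*

The BIC charges $c=r+1\ge2$, whereas $c^*<1/s<2$. Hence the BIC is consistent for every $\beta>0$. Under our assumptions this answers the question of Frick, Hohage, and Munk. For $\beta\ge1$, even $c=2/5$ is sufficient, whatever the family.

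The constants can be read as follows. A perturbation of width $h$ that uses $j$ coefficients per piece has amplitude $O(h^{j-1})$, because $\Psi$ is bounded. It needs $m_j$ change points to cancel enough moments for its image to be localized. The image then has norm $O(h^{s+j-1})$, which can match the noise only if $h$ exceeds $n^{-a_j/2}$. Choosing the best of $n^{a_j/2}$ positions lowers the residual sum of squares by about $a_j\sigma^2\log n$. The change point that fits a kink of order $\kappa$ can move by $n^{-a_{\kappa+1}/2}$ at negligible cost. Within this shorter range it can serve as one of the $m_j$ change points, which gives $\Delta_\tau$.

We do not determine the minimal penalty when $s$ is an integer, nor whether $c=c^*$ is consistent. The results are first-order limits on a logarithmic scale and are not a finite sample calibration.

### 3.2 Smooth kernels

As $\beta\to\infty$, the threshold tends to zero. The limiting case is a simple complement to Theorem 3.1.

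**Proposition 3.3.** *Suppose that Assumptions A–C hold, that $\varphi$ and $\mathfrak f$ are infinitely differentiable, and that $\Phi$ is injective. Then $P(\hat k=k_0)\to1$ for every $c>0$.*

### 3.3 Examples

**Example 3.4** (Jump functions). If all change points are jumps, then $c^*=c_0$. Some values are:

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\beta=1$ | 2/9 | 2/9 | 2/9 | 2/9 |
| $\beta=2$ | 1/10 | 1/10 | 1/9 | 1/9 |
| $\beta=3$ | 2/35 | 2/27 | 2/27 | 1/13 |

The inverse two phase regression of Frick, Hohage, and Munk (2014, Section 5.1) has $\beta=r=1$. There the BIC charges nine times the minimal penalty, and $c<2/9$ gives $n^{1/3-3c/2+o_P(1)}$ jumps. For step functions under Laplace blur, the BIC charges twenty times the minimal penalty.

**Example 3.5** (Kinks counted repeatedly). Take piecewise linear functions and $\beta=1/4$. For $2/3<c<16/21$, with high probability $\hat k$ is the number of jumps plus twice the number of kinks. The effect also occurs for bounded kernels. Take $\beta=1$ and piecewise quartics, and let $f_0$ be a quartic spline with simple knots. For $2/9<c<8/33$ we get $P(\hat k=3k_0)\to1$.

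**Example 3.6** (Hammerstein equations). Replace $\Phi f$ by $\Phi(\mathrm L(f(\cdot),\cdot))$, where $\mathrm L$ is smooth and $\partial_1\mathrm L$ has no zeros. By the chain rule, $\mathrm L$ acts on jets by a triangular diffeomorphism. The family $\mathrm L(\mathfrak f(y,\vartheta),y)$ therefore satisfies Assumption B, and the orders $\kappa(\tau)$ are unchanged. All results hold with the same thresholds.

## 4 Mapping properties for some designs and integral operators

**Proposition 4.1** (designs). *Under Assumption B, inequality (2.1) holds in each of the following cases.*

*(i) $\Phi:L^\infty\to C^{0,1}(I)$ is bounded, and the Kolmogorov distance between the empirical design measure and $\mu$ is $O(n^{-1/2})$.*

*(ii) $\varphi(x,y)=\phi(x-y)$ with $\phi$ locally integrable, and $x_i$ is the $i/n$-quantile of $\mu$.*

Case (i) covers an i.i.d. design from $\mu$, with $C=O_P(1)$.

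**Proposition 4.2** (convolution kernels). *Let $\varphi(x,y)=\phi(x-y)$. Assumption D and the mapping properties in Assumption C hold in the following cases.*

*(i) $\phi(x)=x_+^{\beta-1}/\Gamma(\beta)$ and $I=[0,1]$, for any $\beta>0$, with $\alpha=\min(\beta,1)$.*

*(ii) $\phi(x)=e^{-|x|}/2$ and $I=[0,1]$, with $\beta=2$ and $\alpha=1$.*

*(iii) $\phi$ has compact support and bounded variation, $|\hat\phi(\xi)|\asymp(1+|\xi|)^{-\beta}$, and $I\supset[0,1]+\operatorname{supp}\phi$, with $\alpha=1$.*

---

# Supplementary Material

After dividing the data and $\Phi$ by $\sigma$, we may assume that $\sigma=1$. Write $L=\log n$ and $\bar k=k+1$. Constants $C$, and those implied by $\lesssim$, may depend on the model and on $c$. They do not depend on $n$ or $f$, and they depend on $k$ or on the small parameters $\eta,\delta$ only where indicated. The sample size is always large.

For $f\in\mathbf F_\infty$, let $v_f=(\Phi(f-f_0)(x_i))_{i\le n}$ and define the *gain*

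$$W(f)=n\|Y-\Phi f_0\|_n^2-n\|Y-\Phi f\|_n^2=2\langle\varepsilon,v_f\rangle-|v_f|^2 .$$

By (3.1), with high probability,

$$W(\hat f)-n\lambda_n\hat k\ge W(f)-n\lambda_n\sharp\mathcal J(f)-1\qquad\text{for all }f\in\mathbf F_\infty. \tag{S.1}$$

## S1 Upper bounds for the gain

This section does not require $s\notin\mathbb N$.

### S1.1 Technical lemmata

For an interval $B\subset[0,1]$ with left endpoint $b$, put $g_B(x)=|B|^sg(b+|B|x)$ for $x\in[0,1]$.

**Lemma S1.1.** *Consider finitely many intervals $B$ with disjoint interiors.*

*(a) $\sum_B\|g_B\|_-^2\lesssim\|g\|_-^2$.*

*(b) If $g$ vanishes outside their union and each $g_B$ is orthogonal to the polynomials of degree less than $\beta$, then $\|g\|_+^2\lesssim\sum_B\|g_B\|_+^2$.*

*Proof.* For a test function $u$, put $\tilde u(x)=|B|^{1-s}u(b+|B|x)$. Then $\int_Bgu=\int_0^1g_B\tilde u$, and this rescaling preserves the Sobolev seminorm $|\cdot|_\beta$.

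(a) Let $u=\sum_Bu^{(B)}$, where $u^{(B)}$ is smooth and supported in the interior of $B$. At any point, or pair of points, at most two summands contribute to the integrand defining the seminorm. With Friedrichs' inequality this gives

$$\|u\|_{H^\beta(\mathbb R)}^2\lesssim|u|_{\beta,\mathbb R}^2\le2\sum_B\|\tilde u^{(B)}\|_{H^\beta(\mathbb R)}^2.$$

Now choose $\tilde u^{(B)}$ of norm $\|g_B\|_-$ with $\int g_B\tilde u^{(B)}\ge\frac12\|g_B\|_-^2$.

(b) Subtracting a polynomial from $\tilde u$ and using Poincaré's inequality gives $|\int_Bgu|\lesssim\|g_B\|_+|u|_{\beta,B}$. The claim follows from the Cauchy–Schwarz inequality and $\sum_B|u|_{\beta,B}^2\le|u|_{\beta,(0,1)}^2$. □

**Lemma S1.2.** *There is $\delta_0\in(0,1)$ such that the following hold for every difference $\mathfrak d$ of two members of $\mathcal F$ and every interval $U\subset[0,1]$.*

*(a) $|U|^i\|\mathfrak d^{(i)}\|_{L^\infty(U)}\lesssim\|\mathfrak d\|_{L^\infty(U)}$ for $i\le r$.*

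*(b) $\|\mathfrak d_U\|_\infty\lesssim\|\mathfrak d_U\|_-$.*

*(c) If $|U|\le\delta_0$ and $\mathfrak d\not\equiv0$, then $\mathfrak d$ has fewer than $r$ zeros in $U$.*

*Proof.* By Assumption B and compactness, the jet maps are bi-Lipschitz, uniformly in $y$. So if $\vartheta,\vartheta'$ are the two parameters, then for every $t$,

$$\|\mathfrak d^{(r)}\|_\infty\lesssim|\vartheta-\vartheta'|\lesssim\max_{i<r}|\mathfrak d^{(i)}(t)|. \tag{S.2}$$

(a) For $t\in U$ let $M=\max_{i<r}|U|^i|\mathfrak d^{(i)}(t)|$. The Taylor polynomial of degree $r-1$ at $t$ has supremum norm $\gtrsim M$ on $U$. The remainder is at most $|U|^r\|\mathfrak d^{(r)}\|_\infty\lesssim|U|M$. This proves (a) for $|U|\le\delta_0$ if $\delta_0$ is small. For longer $U$, use subintervals of length $\delta_0$.

(b) By (a), $|\mathfrak d_U|\ge\frac12\|\mathfrak d_U\|_\infty$ on an interval of length $\gtrsim1$. Test against a bump function supported there.

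(c) If there are $r$ zeros, Rolle's theorem gives $\|\mathfrak d^{(i)}\|_{L^\infty(U)}\le|U|\,\|\mathfrak d^{(r)}\|_\infty$ for all $i<r$. For small $\delta_0$, (S.2) then forces $\vartheta=\vartheta'$. □

### S1.2 Reduction to counting subspaces

The functions $F=\Phi(f-f')$ with $f,f'\in\mathbf F_\infty$ have bounded Hölder norm. Thus $|F|\ge\frac12\|F\|_\infty$ on an interval of length $\gtrsim\|F\|_\infty^{1/\alpha}$, and

$$\|F\|_\infty\lesssim\|F\|^{2\alpha/(2\alpha+1)}. \tag{S.3}$$

**Lemma S1.3.** *With high probability, for all $k\le n$ and $f,f'\in\mathbf F_k\cup\{f_0\}$,*

$$|\langle\varepsilon,v_f-v_{f'}\rangle|\le C\sqrt{\bar kL}\,|v_f-v_{f'}|+1.$$

*Proof.* Discretize all parameters and change points with mesh $n^{-C}$. By (S.3), this gives an $n^{-2}$-net of $\{v_f:f\in\mathbf F_k\cup\{f_0\}\}$ with at most $n^{C\bar k}$ elements. Apply the subgaussian tail bound to all pairs of net points and sum over $k$. On the event $|\varepsilon|\le2\sqrt n$, the discretization contributes at most $1$. □

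Consequently, with high probability,

$$W(f)\le C\bar kL-\tfrac12|v_f|^2\qquad\text{for all }k\le n,\ f\in\mathbf F_k. \tag{S.4}$$

Take $f=f_0$ in (S.1). Since $W(\hat f)\le|\varepsilon|^2$, we get $\hat k\le n$ and $W(\hat f)\ge-CL$ with high probability. So for a suitable constant $C_0$, with high probability $\hat f\in\mathcal C_{\hat k}$, where

$$\mathcal C_k=\{f\in\mathbf F_\infty:\ \sharp\mathcal J(f)=k,\ |v_f|^2\le C_0\bar kL\}.$$

By (2.1), every $f\in\mathcal C_k$ satisfies $\|\Phi(f-f_0)\|\lesssim R_k:=\sqrt{\bar kL/n}$.

**Lemma S1.4.** *Suppose that numbers $1\le N_k\le n^{C\bar k}$ have the following property. For each $\eta>0$, all large $n$ and all $k\le n$, there are $N_k$ subspaces of $L^2(\mu)$, of dimension at most $C_\eta\bar k$, whose union is within distance $\eta R_k$ of every $\Phi(f-f_0)$ with $f\in\mathcal C_k$. Then for each $\delta>0$, with high probability,*

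$$\sup_{\mathcal C_k}W\le2\theta_k\log N_k+\delta\bar kL\qquad\text{for all }k\le n. \tag{S.5}$$

*Here $\theta_k=1$ for $k\le n/L^2$, and $\theta_k=C$ otherwise.*

*Proof.* Take a maximal subset $\mathcal N_k\subset\mathcal C_k$ whose images under $\Phi$ are $3\eta R_k$-separated. A volume bound in each subspace gives $\sharp\mathcal N_k\le N_k(C/\eta)^{C_\eta\bar k}$. By (2.1), each $f\in\mathcal C_k$ has some $f'\in\mathcal N_k$ with $|v_f-v_{f'}|\le4\eta\sqrt{\bar kL}$. By Lemma S1.3, $W(f)\le W(f')+C\eta\bar kL$.

The inequality $\log Ee^{t\varepsilon_1}\le\theta t^2/2$ holds with $\theta=C$ for all $t$, and with $\theta=1+\eta$ for small $t$. If $k\le n/L^2$, then (S.3) shows that $\max_i|v_{f',i}|\to0$ uniformly, so the second value applies. In either case $E\exp(W(f')/(2\theta))\le1$. Hence

$$\max_{\mathcal N_k}W\le2\theta\,(\log\sharp\mathcal N_k+\bar k\log L)$$

for all $k$, outside an event of probability at most $\sum_kL^{-\bar k}\to0$. It remains to choose $\eta$ small. □

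### S1.3 Entropy results

Put $h_j=n^{-a_j/2}$ for $j\le r$, and $h_{r+1}=\delta_0/2$. Then $h_1<\dots<h_{r+1}$, and $h_j^{s+j-1}=n^{-1/2}$ for $j\le r$. We first attach a partition of $[0,1]$ to each $f$ with $k$ change points.

For a closed dyadic interval $Q$, let $3Q$ be the concentric interval of triple length. Call $Q$ *heavy of type* $j\le r$ if $|Q|>h_j$ and $3Q$ contains at least $m_j$ points of $\mathcal J(f)$. Starting from $[0,1]$, bisect $Q$ whenever one of the following holds:

- $Q$ is heavy of some type;
- $|Q|>h_{r+1}$;
- $|Q|>h_1$ and $3Q$ meets $\mathcal J(f_0)\cup\{0,1\}$.

The final intervals are called *cells*. Adjacent cells $Q,Q'$ differ in length by a factor of at most two. Indeed, if $|Q'|\ge4|Q|$, then $3Q'$ contains the triple of the parent of $Q$, so $Q'$ would have been bisected.

Call a cell *large* if $|Q|>h_1$. Then $h_j<|Q|\le h_{j+1}$ for some $j\le r$. The interval $3Q$ avoids $\mathcal J(f_0)\cup\{0,1\}$ and contains fewer than $m_j\le m_1$ points of $\mathcal J(f)$.

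Let $z$ be an endpoint of a large cell, and let $w$ be the smaller length of the two cells meeting at $z$. One of the $m_1$ points

$$z+iw/(4m_1),\qquad 0\le i<m_1,$$

has distance at least $w/(8m_1)$ from $\mathcal J(f)$. Move $z$ to that point. Having done so for all such $z$, merge consecutive intervals that do not meet $\mathcal J(f)\cup\mathcal J(f_0)$.

The resulting partition $\mathcal B(f)$ has at most $4(k+k_0)+1$ blocks. Each block $B$ is of one of three kinds:

1. $|B|\le2h_1$.
2. $B$ contains no change point of $f$ or $f_0$.
3. For some $j\le r$ we have $|B|\le2h_{j+1}$, and $B$ contains no change point of $f_0$ and between $1$ and $m_j-1$ change points of $f$. These have distance at least $|B|/(20m_1)$ from the endpoints of $B$.

From now on, let $N_k$ be the number of distinct partitions $\mathcal B(f)$ with $f\in\mathcal C_k$, or $1$ if $\mathcal C_k$ is empty.

**Lemma S1.5.** *(a) For all $k\le n$,*

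$$2\log N_k\le k\max_j\frac{(a_jL-2\log\bar k)_+}{m_j}+C\bar k\log L.$$

*(b) For $k<k_0$ and large $n$, the set $\mathcal C_k$ is empty. For fixed $k\ge k_0$,*

$$2\log N_k\le L\max\Big\{c_0\nu_0+\sum_\tau\Delta_\tau(\nu_\tau)\Big\}+C_k\log L,$$

*where the maximum is over nonnegative integers with $\nu_0+\sum_\tau\nu_\tau=k-k_0$.*

*Proof.* We use Vitali's selection. Run through the heavy intervals in order of increasing length, and select $Q$ if $3Q$ is disjoint from the triples of those already selected. Assign to each selected interval one of its types. If $l_j$ of them have type $j$, then $\sum_jl_jm_j\le k$.

The triple of any heavy interval meets the triple of a selected interval that is not longer. So the selection determines a list of $O(\bar kL)$ dyadic intervals that contains all bisected ones. It therefore determines a list of $O(\bar kL)$ points that contains all endpoints of $\mathcal B(f)$. Since there are $O(\bar k)$ endpoints, each selection is compatible with at most $\exp(C\bar k\log L)$ partitions. It remains to count the selections.

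(a) At most $2/h_j$ dyadic intervals are longer than $h_j$. Given $l_1,\dots,l_r$, twice the logarithm of the number of selections is thus at most

$$2\sum_jl_j\log\frac{2e}{h_jl_j}\le\sum_jl_j(a_jL-2\log\bar k)+C\bar k.$$

There are at most $\bar k^r$ vectors $(l_j)$, and (a) follows.

(b) Fix $k$, and let constants depend on it. Let $f\in\mathcal C_k$, $g=f-f_0$, $\tau\in\mathcal J(f_0)$ and $\kappa=\kappa(\tau)$. Suppose that $f$ has no change point within distance $d$ of $\tau$, where $d$ is smaller than all segment lengths of $f_0$. Then $g^{(\kappa)}$ has a fixed nonzero jump at $\tau$. By Lemma S1.2(a), $\sup|g|\gtrsim d^\kappa$ on one of the two intervals of length $d$ adjacent to $\tau$. Lemmas S1.2(b) and S1.1(a), with Assumption D, give

$$d^{s+\kappa}\lesssim\|g\|_-\lesssim\sqrt{L/n}.$$

Thus $f$ has a change point within $d_\tau=C(L/n)^{a_{\kappa+1}/2}$ of $\tau$. Mark one such point for each $\tau$. The marked points are distinct, so $k\ge k_0$.

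Now let $Q$ be a selected interval of type $j$.

- If $3Q$ contains no marked point, it contains at least $m_j$ unmarked ones. There are at most $2n^{a_j/2}\le2n^{c_0m_j/2}$ choices for $Q$.
- If $3Q$ contains exactly one marked point, belonging to $\tau$, it contains at least $m_j-1$ unmarked ones. The number of choices is $O(L+d_\tau/h_j)$, which is at most $L^Cn^{\Delta_\tau(m_j-1)/2}$.
- If $3Q$ contains several marked points, then $|Q|\gtrsim1$, and there are $O(1)$ choices.

The selected triples are disjoint and there are $k-k_0$ unmarked points. Multiplying the numbers of choices proves (b). □

**Lemma S1.6.** *For each $\eta>0$ there is $N$ with the following property. If $\sharp\mathcal J(f)=k$ and $g=f-f_0$, then some function $\pi$ that is a polynomial of degree less than $N$ on each block of $\mathcal B(f)$ satisfies*

$$\|g-\pi\|_+\le\eta\big(\|g\|_-+\sqrt{\bar k/n}\big).$$

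*Proof.* Let $X=L^2(0,1)$ if $s\le1$. If $s>1$, let $X=C^K[0,1]$ with $K=\lceil s\rceil-2<\beta-\frac12$. In both cases $H^\beta(0,1)$ embeds compactly in $X$. For a block $B$ put $G=g_B$ and $R_B=\|G\|_-+n^{-1/2}$. We claim that

$$\Big|\int_0^1Gu\Big|\lesssim R_B\|u\|_X\qquad\text{for all }u\in X. \tag{S.6}$$

For blocks of the first kind, $\|G\|_\infty\lesssim h_1^s=n^{-1/2}$. For blocks of the second kind, use Lemma S1.2(b).

For a block of the third kind, let $t_1<\dots<t_l$ be the rescaled change points. The intervals $(0,t_1)$ and $(t_l,1)$ have length at least $1/(20m_1)$. On them $|G|\lesssim R_B$, by Lemmas S1.2(b) and S1.1(a). This settles the case $l=1$, which is the only case if $s\le1$.

Let $l\ge2$, and define a function $H$ that vanishes outside $(t_1,t_l)$. If $j=r$, set $H=G$ on this interval. If $j<r$, let $H$ be, on each $(t_i,t_{i+1})$, the Taylor polynomial of degree $j-1$ of that piece at $t_i$. The Taylor error is $O(|B|^{s+j})=O(n^{-1/2})$. In both cases

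$$\|G-H\|_\infty\lesssim R_B .$$

Each of the $l-1$ pieces of $H$ vanishes identically or has fewer than $j$ zeros; for $j=r$ this is Lemma S1.2(c). Since $l-1\le m_j-2<s/j$, the function $H$ has at most $(l-1)j-1\le K$ sign changes. So there is a monic polynomial $\omega$ of degree at most $K$, with simple zeros in $[0,1]$, such that $\omega H$ has constant sign.

Fix $\chi\in C_c^\infty(0,1)$ equal to one on $[1/(20m_1),1-1/(20m_1)]$. Testing $G$ against $\chi P$ shows that

$$\Big|\int HP\Big|\lesssim R_B\|P\|_\infty$$

for all polynomials $P$ of degree at most $K$. Let $P$ interpolate $u$ at the zeros of $\omega$, with $P=0$ if there are none. Newton's formula gives $\|P\|_\infty\lesssim\|u\|_X$ and $|u-P|\le\|u\|_X|\omega|$. Therefore

$$\Big|\int Hu\Big|\le\Big|\int HP\Big|+\|u\|_X\Big|\int H\omega\Big|\lesssim R_B\|u\|_X,$$

which proves (S.6).

By (S.6) and Schauder's theorem, all the functions $g_B/R_B$ lie in one compact subset of the dual of $H^\beta(0,1)$. Polynomials are dense in this dual. Hence there are polynomials $\pi_B$, of degree bounded in terms of $\eta$, with $\|g_B-\pi_B\|_+\le\eta R_B$. Add to $\pi_B$ the $L^2$-projection of $g_B-\pi_B$ onto the polynomials of degree less than $\beta$. This increases the error by at most a constant factor and makes Lemma S1.1(b) applicable. Scaling back and using both parts of that lemma, we obtain

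$$\|g-\pi\|_+^2\lesssim\eta^2\sum_BR_B^2\lesssim\eta^2\big(\|g\|_-^2+\bar k/n\big).$$

Replacing $\eta$ by a smaller multiple finishes the proof. □

By Lemma S1.6 and Assumption D, the images under $\Phi$ of these spaces of piecewise polynomials satisfy the hypothesis of Lemma S1.4. Thus (S.5) holds with the numbers $N_k$ bounded in Lemma S1.5.

## S2 Lower bounds for the gain

In this section $s\notin\mathbb N$ and $q=\lfloor s\rfloor$. Every polynomial of degree less than $\beta$ has degree at most $q$.

### S2.1 Localized perturbations

Fix $j\le r$, and put $D=j(m_j-1)\ge q+1$. Divide $[0,1]$ into $m_j-1$ equal intervals, and let $\mathcal S$ be the $D$-dimensional space of functions that are polynomials of degree less than $j$ on each. A nonzero element of $\mathcal S$ has fewer than $D$ sign changes, so its moments of orders $0,\dots,D-1$ cannot all vanish. These moments therefore define a bijection $\mathcal S\to\mathbb R^D$.

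Fix a nonzero $\psi\in\mathcal S$ whose moments of order less than $q$ vanish. For $[t,t+h)\subset[0,1]$ write

$$T_t\zeta=h^{-s}\zeta\big((\cdot-t)/h\big)\mathbf 1_{[t,t+h)}.$$

**Lemma S2.1.** *Uniformly in $t$ and $h$, we have $\|T_t\psi\|_+\asymp\|\Phi T_t\psi\|\asymp1$. There is $p<\infty$ such that, for disjoint intervals $[t,t+h)$ and all $F\in L^2(\mu)$,*

$$\sum_t|\langle F,\Phi T_t\psi\rangle|^p\lesssim\|F\|^p. \tag{S.7}$$

*Proof.* We first show that $\sum_t|\int u\,T_t\psi|^p\lesssim\|u\|_{H^\beta(0,1)}^p$. If $q\ge\beta$, this follows with $p=2$ from Lemma S1.1(b) by duality. If $q<\beta$, put $1/p=q+1-s\in(0,\frac12)$. The function $\psi$ is the $q$-th derivative of a bounded function supported in $[0,1]$. Integration by parts and Hölder's inequality give

$$\Big|\int u\,T_t\psi\Big|\lesssim h^{q-s}\int_t^{t+h}|u^{(q)}|\le\|u^{(q)}\|_{L^p(t,t+h)}.$$

Now use the Sobolev embedding $H^{\beta-q}\subset L^p$.

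In particular $\|T_t\psi\|_+\lesssim1$, while $\|T_t\psi\|_-\gtrsim\|\psi\|_->0$ by Lemma S1.1(a). Assumption D gives the first assertion. It also shows that $g\mapsto\langle F,\Phi g\rangle$ is represented by some $u\in H^\beta(0,1)$ of norm $O(\|F\|)$, which gives (S.7). □

From now on $h=n^{-\gamma}$ with $0<\gamma<a_j/2$. The next lemma realizes polynomial perturbations inside the nonlinear family without changing their moments.

**Lemma S2.2.** *Let $[t,t+h)$ lie in one segment of $f_0$, and let $\zeta\in\mathcal S$ satisfy $\|\zeta\|_\infty\lesssim\sqrt{L/n}$. There is a function $\zeta^*$ with the following properties:*

- *$f_0+T_t\zeta^*\in\mathbf F_\infty$, and its new change points are among the $m_j$ points $t+ih/(m_j-1)$, $0\le i<m_j$;*
- *$\zeta^*$ and $\zeta$ have the same moments of order less than $D$;*
- *$\|\zeta^*-\zeta\|_\infty\lesssim h\sqrt{L/n}$.*

*In particular, $\|T_t(\zeta^*-\zeta)\|_+=o(n^{-1/2})$.*

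*Proof.* Let $\xi$ range over the ball $\|\xi-\zeta\|_\infty\le\sqrt{L/n}$ in $\mathcal S$. The jets of $T_t\xi$ are of order $\sqrt{L/n}\,h^{1-s-j}$, which tends to zero because $\gamma<a_j/2$.

On each of the $m_j-1$ subintervals of $[t,t+h)$, take the member of $\mathcal F$ whose jet at the left endpoint equals that of $f_0+T_t\xi$. By Assumption B and the inverse function theorem, it exists and depends continuously on $\xi$. The resulting element of $\mathbf F_\infty$ has the form $f_0+T_t(\xi+E(\xi))$. Taylor's formula and (S.2) give

$$\|E(\xi)\|_\infty\lesssim h^{r+1-j}\sqrt{L/n}\le h\sqrt{L/n}.$$

Let $\Pi$ map a function to the element of $\mathcal S$ with the same first $D$ moments. The continuous map $\xi\mapsto\zeta-\Pi E(\xi)$ sends the ball into itself, so it has a fixed point $\xi$ by Brouwer's theorem. Take $\zeta^*=\xi+E(\xi)$. The last assertion follows from Lemma S1.1(b). □

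**Lemma S2.3.** *Let $0<\eta<b<\gamma$, and let $U\subset[0,1]$ be an interval of length $hn^b$. There are a number $A\lesssim\sqrt{L/n}$ and a set $\mathcal T$ of points, with disjoint intervals $[t,t+h)\subset U$, such that the following hold.*

*(a) The functions $w_t=\sqrt n\,A\,\Phi T_t\psi$ satisfy*

$$2bL\le\|w_t\|^2\le(2b+\eta)L,\qquad|\langle w_t,w_{t'}\rangle|\le\eta L\quad(t\ne t').$$

*(b) Fix $M\in\mathbb N$ and a sign $\pm$. Let $f_t\in\mathbf F_{k_0+m_j}$, $t\in\mathcal T$, be deterministic with $\|f_t-(f_0\pm AT_t\psi)\|_+\lesssim n^{-1/2}$. Then with high probability, uniformly in $U$, at least $M$ of them satisfy*

$$\langle\varepsilon,v_{f_t}\rangle\ge(2b-2\eta)L. \tag{S.8}$$

*Proof.* (a) Start with $\lfloor n^b\rfloor$ points at spacing $h$. Since $\|\Phi T_t\psi\|\asymp1$, a fixed proportion of them have squared norms that agree up to a factor $1+\eta/(2b)$. Keep these, and choose $A$ so that the smallest $\|w_t\|^2$ is $2bL$. By (S.7), each $w_t$ violates the second inequality with at most $C\eta^{-p}$ others. Greedy thinning leaves a set with $\sharp\mathcal T\ge n^b/C_\eta$.

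(b) Write $v_t=v_{f_t}$. By (2.1) and polarization, $\langle v_t,v_{t'}\rangle=\langle w_t,w_{t'}\rangle+O(\sqrt L)$ for all $t,t'$. So the variables $Z_t=\langle\varepsilon,v_t\rangle/|v_t|$ have variance one and correlations at most $\eta/(2b)+o(1)$.

Split $\mathcal T$ into $M$ parts of nearly equal size. Suppose first that the errors are Gaussian. Slepian's inequality, with an equicorrelated comparison vector, shows that in each part

$$\max_tZ_t\ge(1-o_P(1))\sqrt{(2b-\eta)L}.$$

This implies (S.8) for the maximizer, with high probability.

For general errors we use Chernozhukov, Chetverikov, and Kato (2017, Proposition 2.1). Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^N$, with $N\ge3$ and $n\ge4$, and let $B_n\ge1$. Suppose that, for all $i$ and $t$,

$$\frac1n\sum_iEX_{it}^2=1,\qquad\frac1n\sum_iE|X_{it}|^{2+l}\le B_n^l\quad(l=1,2),\qquad Ee^{|X_{it}|/B_n}\le2.$$

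Then $n^{-1/2}\sum_iX_i$ and the centered Gaussian vector with the same covariance assign to any rectangle probabilities that differ by at most $C(B_n^2\log^7(Nn)/n)^{1/6}$.

Take $X_{it}=\sqrt n\,\varepsilon_iv_{t,i}/|v_t|$ and $B_n=C\sqrt n\max_{i,t}|v_{t,i}|/|v_t|$. By (S.3), $B_n^2/n$ is bounded by a negative power of $n$, so the error tends to zero. □

### S2.2 Many perturbations

**Proposition S2.4.** *Let $0<\eta<b<\gamma<a_j/2$. With high probability there are an integer $S\gtrsim\eta n^{\gamma-b}$ and a function $f\in\mathbf F_{k_0+2m_jS}$ with*

$$W(f)\ge(4b-C\eta)SL.$$

*Proof.* Place $\asymp n^{\gamma-b}$ disjoint intervals $U$ of length $hn^b$ in one segment of $f_0$. In each of them, apply Lemma S2.3 with $M=2$ to both families $f_t^\pm=f_0+T_t(\pm A\psi)^*$. Call $U$ *good* if $f_t^+$ and $f_{t'}^-$ satisfy (S.8) for some $t\ne t'$. By Markov's inequality, with high probability at least half of the intervals are good. Let $\mathcal U$ be the set of good intervals.

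For $U\in\mathcal U$ put $g^U=f_t^++f_{t'}^--2f_0$. By Lemma S2.3(a),

$$n\|\Phi g^U\|^2\le(4b+5\eta)L.$$

The moments of $g^U$ up to order $q$ are those of $A(T_t\psi-T_{t'}\psi)$. They vanish, because the difference of two translates of a polynomial has lower degree.

Rescaling to $U$ turns $T_t$ into the same operator with $h/|U|$ in place of $h$. So Lemmas S2.1, S2.2 and S1.1(b) give $\|(g^U)_U\|_+\lesssim\sqrt{L/n}$. Applying Lemma S1.1(b) to the intervals $U$, we get

$$n\Big\|\sum_{U\in\mathcal U}\Phi g^U\Big\|^2\lesssim L\,\sharp\mathcal U .$$

Let $S=\lceil\eta\,\sharp\mathcal U\rceil$. The average of $n\|\sum_{U\in\mathcal V}\Phi g^U\|^2$ over all subsets $\mathcal V\subset\mathcal U$ of size $S$ is at most

$$S(4b+5\eta)L+(S/\sharp\mathcal U)^2\,CL\,\sharp\mathcal U\le(4b+C\eta)SL.$$

Choose a subset that does not exceed the average, and put $f=f_0+\sum_{U\in\mathcal V}g^U$. By (2.1), $|v_f|^2\le(4b+C\eta)SL$. By (S.8), $\langle\varepsilon,v_f\rangle\ge(4b-4\eta)SL$. The claim follows. □

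### S2.3 Perturbations at kinks

**Proposition S2.5.** *Fix $\eta>0$ and integers $\nu_\tau\ge0$ for $\tau\in\mathcal J(f_0)$. With high probability there is $f\in\mathbf F_\infty$ with*

$$\sharp\mathcal J(f)\le k_0+\sum_\tau\nu_\tau,\qquad W(f)\ge\Big(\sum_\tau\Delta_\tau(\nu_\tau)-C\eta\Big)L.$$

*Proof.* We may assume that $\eta$ is small. Consider $\tau$ with $\Delta_\tau(\nu_\tau)>0$, let $j$ attain this value, and write $\kappa=\kappa(\tau)$ and $d=h_{\kappa+1}$. Put

$$2b=\Delta_\tau(\nu_\tau)-\eta,\qquad 2\gamma=a_j-\eta,\qquad U=[\tau,\tau+d].$$

Then $|U|=hn^b$. Take $A$ and $\mathcal T$ from Lemma S2.3.

Moving the change point from $\tau$ to $t\in\mathcal T$, by continuing the left piece, adds to $f_0$ a function $z_t$. It is supported in $[\tau,t]$ and satisfies $|z_t|\lesssim d^\kappa$. We compensate for its low moments. Choose $\zeta_t\in\mathcal S$ such that $z_t+T_t\zeta_t$ is orthogonal to the polynomials of degree less than $q$, and such that the moments of $\zeta_t$ of orders $q,\dots,D-1$ vanish. For $i<q$ we have $i<s-1$, so the $i$-th moment of $\zeta_t$ is of order at most

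$$h^{s-1-i}d^{\kappa+1+i}=(h/d)^{s-1-i}\,n^{-1/2}\le n^{-1/2}.$$

Thus $\|\zeta_t\|_\infty\lesssim n^{-1/2}$.

Let $\|u\|_{H^\beta(0,1)}\le1$. If $s>1$, Morrey's embedding shows that $u$ differs from its Taylor polynomial of degree $q-1$ at $t$ by $O(|y-t|^{s-1})$. Hence

$$\Big|\int(z_t+T_t\zeta_t)u\Big|\lesssim d^{\kappa+s}+\|\zeta_t\|_\infty\lesssim n^{-1/2}.$$

If $s<1$, then $\zeta_t=0$, and the same bound follows from $H^\beta\subset L^{1/(1-s)}$. Therefore the functions

$$f_t=f_0+z_t+T_t(A\psi+\zeta_t)^*$$

satisfy the hypothesis of Lemma S2.3(b). Each has at most $k_0+m_j-1\le k_0+\nu_\tau$ change points.

Treat the points $\tau$ one after another, each time choosing some $t$ that satisfies (S.8). By (S.7), only $C_\eta$ candidates have $|\langle w_t,w\rangle|>\eta L$ for a previously chosen $w$. With $M>C_\eta$ we can avoid them. Let $f=f_0+\sum(f_t-f_0)$, summed over the chosen points. The summands have disjoint supports, so $f\in\mathbf F_\infty$. Finally,

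$$|v_f|^2\le\Big(\sum2b+C\eta\Big)L,\qquad\langle\varepsilon,v_f\rangle\ge\Big(\sum2b-C\eta\Big)L,$$

which gives the stated gain. □

## S3 Proofs of Theorem 3.1, Corollary 3.2 and Proposition 3.3

*Proof of Theorem 3.1.* Recall that $n\lambda_n=(c+o_P(1))L$. With high probability, $\hat f\in\mathcal C_{\hat k}$ and $k_0\le\hat k\le n$.

(i) Fix a small $\eta>0$. For $k\ge n^{\rho+\eta}$, Lemma S1.5(a) gives

$$2\log N_k\le(c-2\eta/m_1+o(1))\,kL.$$

For $k>n/L^2$ it gives $\log N_k=o(kL)$, because $a_j<2$. By (S.5), with high probability $\sup_{\mathcal C_k}W\le(c-\eta/m_1)kL$ for all $n^{\rho+\eta}\le k\le n$. Comparison with $f_0$ in (S.1) excludes these values of $\hat k$.

Conversely, let $j$ attain the maximum defining $\rho$. Choose $cm_j/2<b<\gamma<a_j/2$ with $\gamma-b$ as close to $\rho$ as desired. Insert the function from Proposition S2.4 into (S.1). For small $\eta$, with high probability,

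$$W(\hat f)\ge(4b-2cm_j-C\eta)SL-CL,$$

and the coefficient of $SL$ is positive. Since $W(\hat f)\le C(\hat k+1)L$ by (S.4), $\hat k$ is at least a fixed multiple of $n^{\gamma-b}$.

(ii) By (S.5) and Lemma S1.5(a), for each $\delta>0$, with high probability $\sup_{\mathcal C_k}W\le(c_0+2\delta)\bar kL$ for all $k\le n$. Since $c>c_0$, comparison with $f_0$ shows that $\hat k$ is bounded by a constant with high probability. Lemma S1.5(b) and (S.5) then give a decomposition $\hat k-k_0=\nu_0+\sum_\tau\nu_\tau$ with

$$\frac{W(\hat f)-n\lambda_n(\hat k-k_0)}{L}\le(c_0-c)\nu_0+\sum_\tau\big(\Delta_\tau(\nu_\tau)-c\nu_\tau\big)+o_P(1). \tag{S.9}$$

By Proposition S2.5 and (S.1), for any value of $c$,

$$\frac{W(\hat f)-n\lambda_n(\hat k-k_0)}{L}\ge\sum_\tau\max_{\nu\ge0}\big(\Delta_\tau(\nu)-c\nu\big)-o_P(1). \tag{S.10}$$

Only finitely many decompositions occur. So with high probability $\nu_0=0$ and each $\nu_\tau$ is a maximizer. □

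*Proof of Corollary 3.2.* Let $c>c^*$. Then $\Delta_\tau(\nu)<c\nu$ for all $\tau$ and all $\nu\ge1$. The derivation of (S.9) did not use $s\notin\mathbb N$, and its left side is at least $-1/L$ by (S.1). Hence $\nu_0$ and all $\nu_\tau$ vanish with high probability.

Now let $c<c^*$ and $s\notin\mathbb N$. If $c<c_0$, apply Theorem 3.1(i). Otherwise the sum in (S.10) is positive. But $\sup_{\mathcal C_{k_0}}W=o_P(L)$, by (S.5) and Lemma S1.5(b). Thus $\hat k>k_0$ with high probability. □

*Proof of Proposition 3.3.* Section S1.2 does not use Assumption D. For $k<k_0$, the set $\mathbf F_k$ is compact in $L^2$ and does not contain $f_0$. By injectivity, $\mathcal C_k$ is eventually empty.

The map

$$\Lambda(\vartheta,\tau)=\int_0^\tau\varphi(\cdot,y)\mathfrak f(y,\vartheta)\,dy$$

is smooth from $\Psi\times[0,1]$ to $L^2(\mu)$. For $f\in\mathbf F_k$, the function $\Phi f$ is a signed sum of at most $2\bar k$ of its values. Fix $\delta>0$, and cover the domain by $O(n^{(r+1)\delta})$ balls of radius $n^{-\delta}$. On each ball, a Taylor expansion of order $\lceil2/\delta\rceil$ places $\Lambda$ within $C_\delta n^{-2}$ of a subspace of dimension $C_\delta$.

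Hence Lemma S1.4 applies with $\log N_k\le C\delta\bar kL$, and with high probability $\sup_{\mathcal C_k}W\le C\delta\bar kL$ for all $k\le n$. For $k>k_0$ we have $\bar k\le(k_0+2)(k-k_0)$. If $\delta$ is small, (S.1) therefore excludes $\hat k>k_0$. □

## S4 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Let $F=\Phi(f-f')$. Couple $X\sim\mu$ with a variable $X_n$ that has the empirical design distribution, using their quantile functions. The left side of (2.1) is at most $(E|F(X_n)-F(X)|^2)^{1/2}$.

In case (i), $|X_n-X|\lesssim n^{-1/2}$ and the Lipschitz constant of $F$ is bounded.

In case (ii), the zero extension of $f-f'$ has total variation $O(\bar k)$. So $F$ is bounded and has total variation $O(\bar k)$ on $I$. Summing the squared oscillations of $F$ over the $n$ quantile intervals gives $E|F(X_n)-F(X)|^2\lesssim\bar k/n$. □

*Proof of Proposition 4.2.* Boundedness on $L^2$ follows from Young's inequality. The Hölder bound holds because, in each case, $\phi(\cdot+\delta)-\phi$ has $L^1$-norm $O(|\delta|^\alpha)$ on bounded sets. Extend $g$ by zero, and note that

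$$\|g\|_-\lesssim\|g\|_{H^{-\beta}(\mathbb R)}\lesssim\|g\|_+ .$$

Plancherel's theorem now gives (iii) and the upper bound in (ii). The lower bound in (ii) follows from $\int gu=\int(\Phi g)(u-u'')$ for $u\in C_c^\infty(0,1)$.

For (i), let $k_\beta(x)=x_+^{\beta-1}e^{-x}/\Gamma(\beta)$, whose Fourier transform is $(1+i\xi)^{-\beta}$. We have

$$e^{-x}(\Phi g)(x)=\big(k_\beta*(e^{-\cdot}g)\big)(x),$$

which gives the upper bound. For $u\in C_c^\infty(0,1)$ and an integer $N>\beta$, put

$$w=k_{N-\beta}(-\,\cdot)*(1-\partial)^N(e^{\cdot}u).$$

Then $w$ vanishes on $[1,\infty)$, $\|w\|_{L^2}\lesssim\|u\|_{H^\beta(\mathbb R)}$, and $k_\beta(-\,\cdot)*w=e^{\cdot}u$. Consequently,

$$\int gu=\int_0^1e^{-x}(\Phi g)(x)\,w(x)\,dx\lesssim\|\Phi g\|\,\|u\|_{H^\beta(\mathbb R)},$$

which is the lower bound. □
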